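\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem*{lemmaA}{Lemma A}
\newtheorem*{lemmaB}{Lemma B}
\newtheorem*{lemmaC}{Lemma C}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\best}{best}
\DeclareMathOperator{\gd}{gd}
\newcommand{\stage}[1]{\medskip\noindent\underline{#1:}}

\title{The Cost of Gradual Belief Change\\ \`{a} la Darwiche and Pearl}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

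\begin{abstract}
The postulates of Darwiche and Pearl (DP) are the standard account of iterated belief change, and Aravanis has proposed them as a model of how binary Artificial Neural Networks are trained. In that proposal, the epistemic inputs are reconstructed from the training trajectory. We ask when a network can obey the postulates with respect to the concept on which it is actually trained. We consider learners whose plausibility scores are continuous in the parameters, and whose training is continuous in time and in the initial parameters, satisfies the DP conditions between any two moments, and eventually ranks all positive inputs above all negative ones. The architecture and the training rule are otherwise arbitrary. For parity concepts on $n$ inputs, we prove that the least number of parameters of such a learner is exactly $2^n-1$, and that every such learner can be led to every total preorder over its inputs. By contrast, lexicographic revision by parities, performed in single jumps starting from the flat preorder, needs only $O(n^2)$ bits. We then classify all concept classes that are closed under negation and under substitution of atoms or constants for atoms. Such a class has learners of this kind with polynomially many parameters if and only if its concepts depend on a bounded number of inputs. Otherwise, $2^{n^{\Omega(1)}}$ parameters are necessary.
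\end{abstract}

\noindent\textbf{\textit{Keywords:}} Iterated Belief Change, Machine Learning, Gradual Revision, Lower Bounds

\section{Introduction}

An agent who receives new evidence must decide what to believe now, and also how to respond to later evidence. The framework of Alchourr\'{o}n, G\"{a}rdenfors and Makinson (AGM) governs the first decision \cite{agm85}, by means of a plausibility preorder over possible worlds \cite{km91}. The postulates of Darwiche and Pearl (``DP'') govern the second \cite{dp97}. They say that evidence $\varphi$ may advance the $\varphi$-worlds against the $\neg\varphi$-worlds, and may change no other comparison.

Aravanis \cite{aravanis25a,aravanis25b} brought this theory to bear on {\em binary} Artificial Neural Networks (ANNs), whose input vectors can be read as possible worlds. The account of \cite{aravanis25b} combines two theses: belief change is {\em gradual}, and training is {\em DP-compatible}. Its main theorem states that every training trajectory with a certain monotonicity property, called (SD), can be reproduced by lexicographic revisions and moderate contractions. The sentences used for these operations are constructed from the trajectory, and their relation to the training data is left for further study.

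This leaves the direct question open. Can a network of reasonable size change its beliefs gradually, and in accordance with the DP postulates, when the epistemic input is {\em the concept on which it is being trained}?

To make the question precise, we consider {\em gradual DP learners}. Such a learner assigns to the worlds plausibility scores that depend continuously on its parameters. Its training on a sentence $\varphi$ is continuous in time and in the initial parameters, and may be interrupted in favour of another sentence. Every stretch of training satisfies the DP conditions for $\varphi$, and long enough training ranks all $\varphi$-worlds above all $\neg\varphi$-worlds. For $n$ atoms, our contributions are the following:

\begin{itemize}
\item We determine the least number of parameters of a gradual DP learner for several basic classes of sentences (Theorem~\ref{thm_main}). It is exactly $2^n-1$ for parities, for linear congruences to any fixed modulus, and for every class that contains the conjunctions of atoms and their negations. It is exactly $\sum_{i=1}^{k}\binom{n}{i}$ for the sentences with at most $k$ atoms. Gradient flow on a linear output neuron with fixed features attains these values.

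\item We show that gradualness itself has an exponential cost (Corollary~\ref{cor_parity}). An agent who starts from the flat preorder and revises lexicographically by parities needs only $O(n^2)$ bits of memory. A gradual DP learner produces the same revisions whenever training is completed. Yet, by interrupting its training at suitable moments, one can lead it to {\em every} total preorder over the $2^n$ worlds.

\item We prove a dichotomy for all classes closed under negation and under substitution of atoms or constants for atoms (Theorem~\ref{thm_dichotomy}). If the sentences depend on boundedly many atoms, a gradual DP learner with polynomially many parameters exists. In every other case, $2^{n^{\Omega(1)}}$ parameters are necessary.
\end{itemize}

The closest earlier work in belief change concerns the representation of epistemic states. Schwind, Konieczny and Pino P\'{e}rez \cite{schwind22} studied which spaces of states represent DP operators, and Sauerwald and Thimm \cite{sauerwald24} characterized the spaces on which AGM operators exist. Liberatore compared the succinctness of concrete representations \cite{liberatore23}, and asked which preorders concrete operators can reach \cite{liberatore25}. These studies allow arbitrary sentences as inputs, in which case exponential memory is already needed to record the last input. We restrict the inputs, and bound all continuous implementations at once. On the side of learning, Schwind {\em et al.} \cite{schwind25} built classifiers from {\em improvement operators} \cite{konieczny08}, which accept an input only after sufficient repetition. Gradual DP learners are a continuous-time relative of these operators.

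Our proof is topological. Continuity has long been used to bound numbers of parameters in approximation theory \cite{devore89}, and our last step uses the classical notion of a stable value \cite{hurewicz41}. Frick, Hosseini and Vasileuski \cite{frick26} derive lower bounds on the dimension of linear classifiers from a topological index of the concept class; for parities, that index is only linear in $n$. The exponential bound obtained here comes from the dynamics. The new ingredient is a non-linear form of Gaussian elimination, in which several training runs are balanced so that they cancel on one set of worlds and reinforce each other on another. We implement the balancing with auxiliary fixed-point variables, in the manner of the pseudogates of Filos-Ratsikas {\em et al.} \cite{filos21}.

The next section fixes notation, and Section~\ref{sec_dp} recalls the DP approach. Section~\ref{sec_gradual} introduces gradual DP learners and gives the upper bound. Section~\ref{sec_cost} proves the exact lower bounds, and Section~\ref{sec_dichotomy} proves the dichotomy.

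\section{Formal Prerequisites}

\noindent{\bf Sentences and Worlds:} The atoms are $p_1,\ldots,p_n$, and the set of possible worlds is $\M=\{0,1\}^n$. We write $x_i$ for the truth value of $p_i$. A sentence $\varphi$ is identified with its truth function $\varphi:\M\to\{0,1\}$, and $[\varphi]$ is its set of models. For $m\geqslant 2$ and $S\subseteq\{1,\ldots,n\}$, a {\em congruence modulo $m$ over $S$} is a sentence expressing $\sum_{i\in S}a_ix_i\equiv c\pmod m$, for some integers $a_i$ and $c$. Congruences modulo $2$ are called {\em parities}.

\medskip
\noindent{\bf Scores and Preorders:} A {\em score} is a vector $s\in\R^{\M}$. It induces the total preorder in which $r\preceq r'$ iff $s(r)\geqslant s(r')$. Thus, a higher score means greater plausibility. The strict part of $\preceq$ is $\prec$, and a preorder is {\em flat} iff its strict part is empty. For non-empty $B\subseteq\M$, we write $\best(B,s)$ for the set of worlds of $B$ with the highest score.

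\medskip
\noindent{\bf Binary ANNs:} A single-output binary ANN \cite{aravanis25a} computes a real number for each world, and accepts the worlds at which this number reaches a threshold. Its output before thresholding is therefore a score.

\medskip
\noindent{\bf Complexes:} A {\em complex} is a non-empty family $\Delta$ of subsets of $\{1,\ldots,n\}$ that is closed under taking subsets. We write $\M_\Delta$ for the set of worlds such that $\{i:x_i=1\}\in\Delta$. Hence, $|\M_\Delta|=|\Delta|$.

\medskip
\noindent{\bf Classical Theorems:} We use {\em Brouwer's theorem}: every continuous self-map of a non-empty compact convex subset of a Euclidean space has a fixed point. Section~\ref{sec_dichotomy} also uses three combinatorial facts.
\begin{itemize}
\item {\em Simon's theorem} \cite{simon83}. Call a variable {\em sensitive} for a Boolean function at a point iff flipping it there changes the value. A function with at most $\sigma$ sensitive variables at every point depends on at most $\sigma4^{\sigma}$ variables.
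\item {\em Ramsey's theorem} \cite{grs90}. Given $L$, every $2$-colouring of the subsets of a sufficiently large finite set admits an $L$-element set on whose subsets the colour depends only on the cardinality.
\item {\em Folkman's theorem} \cite{grs90}. Given $k$, there is an $L$ such that every $2$-colouring of $\{1,\ldots,L\}$ admits positive integers $a_1,\ldots,a_k$, with sum at most $L$, all of whose non-empty subset sums have the same colour.
\end{itemize}

\section{The DP Approach}
\label{sec_dp}

Suppose that an input $\varphi$ turns a preorder $\preceq$ into a preorder $\preceq'$. In semantic form, the DP postulates are the following conditions \cite{dp97}.

\begin{center}
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l l}
{\bf (R1)} & If $r,r'\in[\varphi]$, then $r\preceq r'$ iff $r\preceq' r'$.\\
{\bf (R2)} & If $r,r'\in[\neg\varphi]$, then $r\preceq r'$ iff $r\preceq' r'$.\\
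{\bf (R3)} & If $r\in[\varphi]$, $r'\in[\neg\varphi]$ and $r\prec r'$, then $r\prec' r'$.\\
{\bf (R4)} & If $r\in[\varphi]$, $r'\in[\neg\varphi]$ and $r\preceq r'$, then $r\preceq' r'$.
\end{tabular}}
\end{center}

The same conditions govern DP contraction by $\neg\varphi$ \cite{konieczny17}. Our lower bounds use only one consequence of them, which says nothing about ties:

\begin{center}
\begin{tabular}{l l}
{\bf (SP)} & If $\varphi(r)\geqslant\varphi(r')$ and $r\prec r'$, then $r\prec' r'$.
\end{tabular}
\end{center}

\noindent In words, a strict preference persists unless the input speaks against it.

We say that a preorder, or a score, {\em fits} $\varphi$ iff every $\varphi$-world is strictly more plausible than every $\neg\varphi$-world. For the output of a binary ANN, this means that some threshold classifies all worlds correctly. {\em Lexicographic revision} \cite{nayak03} returns the unique preorder that satisfies (R1) and (R2) and fits $\varphi$. For congruences to a prime modulus, it needs little memory.

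\begin{proposition} \label{prop_abrupt}
Fix a prime $q$. Every preorder obtained from the flat preorder through lexicographic revisions by congruences modulo $q$ is induced by a score $\sum_{i=1}^{l}2^{-i}\varphi_i$, where $\varphi_1,\ldots,\varphi_l$ are such congruences and $l\leqslant n^{q-1}$. This list can be updated in polynomial time after each revision.
\end{proposition}

\begin{proof}
As usual \cite{liberatore23}, list the inputs with the most recent first. Two worlds are then compared by the first entry on which they differ, and the stated score induces this preorder. Suppose that an entry is a linear combination, modulo $q$, of the constant $1$ and the entries before it. It is never the first entry to distinguish two worlds, so it can be deleted. The truth value of $\sum a_ix_i\equiv c$ equals $1-(\sum a_ix_i-c)^{q-1}$ modulo $q$. On $\M$, this is a multilinear polynomial of degree at most $q-1$, and there are at most $n^{q-1}$ non-constant multilinear monomials of such degree. Hence, at most $n^{q-1}$ entries survive, and Gaussian elimination finds them.
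\end{proof}

For parities, the list occupies $O(n^2)$ bits. Each parity is a function of an integer sum between $0$ and $n$, so the score is computed by an ANN with one hidden layer of $O(n^2)$ ReLU neurons. A small network can therefore {\em store} all of these preorders. We shall see that it cannot {\em move} between them gradually while respecting the DP conditions.

\section{Training as Gradual Belief Change}
\label{sec_gradual}

\subsection{Gradual DP Learners}

We take the epistemic state of a network to be its parameter vector $\theta$, and write $\theta\ast_t\varphi$ for the result of training for time $t$ on the labels given by $\varphi$.

\begin{definition}[Gradual DP Learner] \label{def_learner}
Let $\Phi$ be a set of sentences. A gradual DP learner for $\Phi$ with $d$ parameters consists of a non-empty set of states $\Theta\subseteq\R^d$, a continuous map $\theta\mapsto s_\theta$ from $\Theta$ to $\R^{\M}$, and, for each $\varphi\in\Phi$, a continuous map $(\theta,t)\mapsto\theta\ast_t\varphi$ from $\Theta\times[0,\infty)$ to $\Theta$ with $\theta\ast_0\varphi=\theta$. For all $\theta\in\Theta$ and $\varphi\in\Phi$, we require:
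\begin{itemize}
\item[{\bf (G1)}] For all $t\leqslant t'$, the passage from the preorder of $\theta\ast_t\varphi$ to that of $\theta\ast_{t'}\varphi$ satisfies (R1)--(R4).
\item[{\bf (G2)}] For some $t$, the score of $\theta\ast_t\varphi$ fits $\varphi$.
\end{itemize}
The gradual dimension $\gd(\Phi)$ is the least $d$ for which such a learner exists.
\end{definition}

The belief set of a state is the theory of its most plausible worlds. Intermediate states need not believe $\varphi$. Once the fit in (G2) is achieved, the net effect of training is lexicographic revision by $\varphi$. A state is {\em reachable} from $\theta_0$ iff it results from $\theta_0$ by finitely many runs of training, of arbitrary durations. Since $\Theta$ can be any set closed under training, the conditions need only hold at the states reachable from one initialization.

The continuity requirement is met by gradient flow, whenever the gradient is locally Lipschitz and solutions exist for all time. It is also met by gradient descent with a continuous gradient, if successive iterates are joined by segments; (G1) then applies to partial steps as well. Discontinuous gradients are treated in Remark~\ref{rem_relu}.

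\begin{remark}
The score may be the output of the network, but it need not be. Consider any assignment of total preorders to states in which each strict comparison survives sufficiently small changes of $\theta$. For a non-empty proper subset $X$ of $\M$, the states that rank all of $X$ strictly before all other worlds form an open subset $U_X$ of $\Theta$. Put $w_X(\theta)=\min\{1,\operatorname{dist}(\theta,\Theta\setminus U_X)\}$, which is positive exactly when $X$ is an initial segment of the preorder of $\theta$. Then $s_\theta(r)=\sum_{X\ni r}w_X(\theta)$ is continuous and induces the given preorders. Our results thus cover every such way of attributing preorders to a network.
\end{remark}

\subsection{An Upper Bound through Gradient Flow}

Let $\rho(\Phi)+1$ be the dimension of the real linear span of $\Phi$ and the constant function $1$. The following construction is a continuous version of the familiar practice of shifting ranks by a constant \cite{spohn88,jin07}.

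\begin{proposition} \label{prop_upper}
For every $\Phi$, we have $\gd(\Phi)\leqslant\rho(\Phi)$. The bound is witnessed by gradient flow on the squared loss of a linear neuron with fixed features.
\end{proposition}

\begin{proof}
Let $\bar\varphi$ be $\varphi$ minus its mean over $\M$, and let $f_1,\ldots,f_{\rho(\Phi)}$ be an orthonormal basis of the span of $\{\bar\varphi:\varphi\in\Phi\}$. Put $s_\theta=\sum_i\theta_if_i$. Under gradient flow on $\frac12\|s_\theta-\varphi\|^2$, a score $s$ becomes $e^{-t}s+(1-e^{-t})\bar\varphi$ after time $t$. Each difference $s(r)-s(r')$ is thus multiplied by $e^{-t}$ and then increased by $(1-e^{-t})(\varphi(r)-\varphi(r'))$. Conditions (G1) and (G2) follow.
\end{proof}

\section{The Exact Cost of Gradual Change}
\label{sec_cost}

For parities, Proposition~\ref{prop_upper} uses $2^n-1$ parameters, whereas Proposition~\ref{prop_abrupt} suggests that a non-linear learner might need far fewer. Our first theorem shows that not a single parameter can be saved.

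\begin{theorem} \label{thm_main}
Let $\Delta$ be a complex, and let $\Phi$ satisfy one of the following:
\begin{itemize}
\item[(a)] For every non-empty $S\in\Delta$, $\Phi$ contains $\bigwedge_{i\in S}p_i$ and its negation.
\item[(b)] There is an $m\geqslant2$ such that, for every non-empty $S\in\Delta$, $\Phi$ contains all congruences modulo $m$ over $S$.
\end{itemize}
Then every gradual DP learner for $\Phi$ has at least $|\Delta|-1$ parameters. Moreover, from each of its states, it can reach a state inducing any prescribed total preorder on $\M_\Delta$. If, in addition, each sentence of $\Phi$ depends only on the atoms indexed by some member of $\Delta$, then $\gd(\Phi)=|\Delta|-1$.
\end{theorem}

If training added fixed vectors to the score, the lower bound would be a computation of rank. However, the DP conditions constrain only the signs of score differences. Different worlds may move at different speeds, and these may depend on the entire history. The following example shows how one can cancel unwanted effects nonetheless.

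\begin{example}[Cancellation]
Suppose that we wish to favour $p_1$ among the $p_2$-worlds, without changing which $\neg p_2$-world is best. The parities $p_1$ and $p_1\leftrightarrow p_2$ agree on $[p_2]$ and are complementary on $[\neg p_2]$. We train on both. On $[p_2]$, both runs favour $p_1$, whatever their durations. On $[\neg p_2]$, they oppose each other, and we tune the durations until they balance. The proof nests this device, once for each atom, and finds all durations together as a fixed point.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
We first construct a training schedule that does not depend on the learner, and then run the learner on it.

\stage{Sentences} For non-empty $S\in\Delta$, let $F_S\subseteq\Phi$ consist of the sentences listed for $S$ in (a) or (b), whichever we are assuming. Note that $F_{\{k\}}$ contains $p_k$ and $\neg p_k$. Call $\psi_1,\ldots,\psi_l$ {\em balanced} on a set $B$ of worlds iff either each world of $B$ satisfies exactly one of them, or $l=1$ and $\psi_1$ is constant on $B$. We need the following property.
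\begin{itemize}
\item[{\bf (X)}] Let $S\neq\varnothing$, $k\notin S$ and $S\cup\{k\}\in\Delta$. For each $\psi\in F_S$, there are $\psi_1,\ldots,\psi_l\in F_{S\cup\{k\}}$ that all agree with $\psi$ on $[p_k]$ and are balanced on $[\neg p_k]$.
\end{itemize}
In case (a), take $l=1$ and add $p_k$ to the conjunction. In case (b), if $\psi$ is $\sum_{i\in S}a_ix_i\equiv c$, take the $m$ congruences
\[
\sum_{i\in S}a_ix_i+(j-c)\,x_k\equiv j \pmod m,\qquad j=1,\ldots,m.
\]

\stage{Plans} Let $A\subseteq\M$ and $u\in[0,1]$. A pair of scores $(s,s')$ is a {\em $(\psi,u)$-step on $A$} iff the following hold for all $r,r'\in A$:

\begin{center}
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l l}
{\bf (S0)} & If $u=0$, then $s'=s$.\\
{\bf (S1)} & If $\psi(r)\geqslant\psi(r')$ and $s(r)>s(r')$, then $s'(r)>s'(r')$.\\
{\bf (S2)} & If $u=1$ and $\psi(r)>\psi(r')$, then $s'(r)>s'(r')$.
\end{tabular}}
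\end{center}

Let $\Lambda$ be a subset of a Euclidean space, whose elements we call {\em controls}. A {\em plan} with control set $\Lambda$ consists of:
\begin{itemize}
\item a list $\varphi_1,\ldots,\varphi_L$ of sentences of $\Phi$, possibly empty;
\item a non-empty compact convex subset $Z$ of a Euclidean space, possibly a point;
\item continuous {\em intensities} $u_j:\Lambda\times Z\to[0,1]$, for $j=1,\ldots,L$;
\item a continuous {\em feedback map} $G:Z\times(\R^{\M})^{L+1}\to Z$.
\end{itemize}
An {\em execution} under the control $\lambda$, from $s_0$ to $s_L$, is a tuple $(z,s_0,\ldots,s_L)$ such that each $(s_{j-1},s_j)$ is a $(\varphi_j,u_j(\lambda,z))$-step on $\M$, and $G(z,s_0,\ldots,s_L)=z$. Lemmas A and B concern {\em all} executions of a plan. Existence is dealt with in Lemma C.

Plans $\Pi_1,\ldots,\Pi_l$, with control sets $\Lambda_i$ and feedback sets $Z_i$, can be run in succession. Choose a new control set $\Lambda$, a non-empty compact convex set $Z_0$, and continuous maps $c_i:\Lambda\times Z_0\to\Lambda_i$ and $G_0:Z_0\times\R^{\M}\times\R^{\M}\to Z_0$. Concatenate the lists, put $Z=Z_0\times Z_1\times\cdots\times Z_l$, and evaluate the intensities of $\Pi_i$ at $(c_i(\lambda,z_0),z_i)$. Define the feedback componentwise, giving each $\Pi_i$ its own stretch of scores and giving $G_0$ the first and last scores. The result is a plan. Each of its executions from $s$ to $s'$ consists of a point $z_0$ with $G_0(z_0,s,s')=z_0$, together with successive executions of the $\Pi_i$ under the controls $c_i(\lambda,z_0)$.

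Let $\cB$ be a family of non-empty sets of worlds. A plan {\em guards} $\cB$ iff every execution from $s$ to $s'$ satisfies
\[
\best(B,s')\subseteq\best(B,s)\qquad\text{for all }B\in\cB.
\]
A succession of plans that guard $\cB$ also guards $\cB$. A {\em push for $\psi$ on $A$} is a plan with control set $[0,1]$ such that, for every execution under $u$ from $s$ to $s'$, the pair $(s,s')$ is a $(\psi,u)$-step on $A$. A push on $A$ is also a push on every subset of $A$. Each $\varphi\in\Phi$ has a push on $\M$, whose list is $\varphi$ alone and whose intensity is the control.

\stage{Cancellation} The first lemma shrinks the set on which a push operates, and gains one more guarded set in return.

\begin{lemmaA}
Let $A',B\subseteq A$, with $B\neq\varnothing$. Let $\psi_1,\ldots,\psi_l$ agree with $\psi$ on $A'$ and be balanced on $B$. If each $\psi_j$ has a push on $A$ that guards $\cB$, then $\psi$ has a push on $A'$ that guards $\cB\cup\{B\}$.
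\end{lemmaA}

\begin{proof}
If $l=1$ and $\psi_1$ is constant on $B$, then its push preserves all strict inequalities within $B$, by (S1). It therefore serves as it is.

Otherwise, discard those $\psi_j$ that are false throughout $B$. The sets $B_j=B\cap[\psi_j]$ are then non-empty and partition $B$. Let $Z_0$ be the simplex of probability vectors $z=(z_1,\ldots,z_l)$. Under the control $u$, run the given pushes in succession, the $j$-th under the control $uz_j/\max_iz_i$. For the first score $s$ and the last score $s'$, put
\[
\delta_j=\max_{B_j}s-\max_{B_j}s',\qquad \bar\delta=\sum_iz_i\delta_i,\qquad e_j=\max\{0,\delta_j-\bar\delta\}.
\]
As feedback, use Nash's map \cite{nash51},
\[
G_0(z,s,s')_j=\frac{z_j+e_j}{1+\sum_ie_i}.
\]
Consider an execution. Some $j$ with $z_j>0$ has $\delta_j\leqslant\bar\delta$, and so $e_j=0$. The feedback equation for this $j$ gives $\sum_ie_i=0$. Hence, no $\delta_i$ exceeds the average $\bar\delta$, and consequently
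\begin{equation} \label{eq_support}
\delta_j<\max_i\delta_i\quad\text{implies}\quad z_j=0.
\end{equation}

The pair $(s,s')$ is a $(\psi,u)$-step on $A'$. Indeed, (S0) and (S1) pass through the succession. If $u=1$, one of the pushes has control $1$. It establishes the inequalities of (S2), and the later pushes preserve them. The plan also guards $\cB$.

It remains to guard $B$. Let $r\in B_j$ lie outside $\best(B,s)$, and suppose towards a contradiction that $r\in\best(B,s')$. If $B_j$ contains a world $r^\ast\in\best(B,s)$, then all of $\psi_1,\ldots,\psi_l$ take equal values at $r^\ast$ and $r$. Every push preserves the strict advantage of $r^\ast$ over $r$, which is a contradiction.

Otherwise, choose $r^\ast\in\best(B,s)$, say $r^\ast\in B_i$. Then $\max_{B_j}s<\max_{B_i}s$ and $\max_{B_j}s'\geqslant\max_{B_i}s'$, so $\delta_j<\delta_i$. By \eqref{eq_support}, the $j$-th push has control $0$ and changes nothing. All the other pushes are for sentences that are false at $r$. By (S1), they preserve the strict advantage of $r^\ast$ over $r$, which is again a contradiction.
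\end{proof}

\stage{Induction} A {\em $k$-steering plan} for a non-empty set $B$ of worlds is a plan with control set $\R^B$ such that every execution under $\lambda$, with last score $s'$, satisfies
\[
\lambda(r)\geqslant\max_B\lambda-k\qquad\text{for all }r\in\best(B,s').
\]
Thus, the control determines, up to the tolerance $k$, which worlds can finish first.

\begin{lemmaB}
Let $0\leqslant k\leqslant n$, and let $A$ be the set of all worlds with some fixed values of $x_{k+1},\ldots,x_n$. Let $\Gamma\subseteq\Delta$ be a complex of subsets of $\{1,\ldots,k\}$, and let $A_\Gamma$ consist of the worlds of $A$ with $\{i\leqslant k:x_i=1\}\in\Gamma$. Suppose that, for every non-empty $S\in\Gamma$, each sentence of $F_S$ has a push on $A$ that guards $\cB$. Then $A_\Gamma$ has a $k$-steering plan that guards $\cB$.
\end{lemmaB}

\begin{proof}
We use induction on $k$, for all $A$, $\Gamma$ and $\cB$ at once. If $k=0$, then $A_\Gamma$ is a single world, and the empty plan suffices. For $k>0$, put $A^0=A\cap[\neg p_k]$, $A^1=A\cap[p_k]$, and
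\[
\Gamma_0=\{S\in\Gamma:k\notin S\},\qquad\Gamma_1=\{S\setminus\{k\}:k\in S\in\Gamma\}.
\]
By the induction hypothesis, $B=A^0_{\Gamma_0}$ has a $(k-1)$-steering plan $\Pi_0$ that guards $\cB$. If $\Gamma_1$ has no members, then $A_\Gamma=B$ and we are done. Otherwise, $\Gamma_1$ is a complex, $\{k\}\in\Gamma$, and $A_\Gamma=B\cup C$, where $C=A^1_{\Gamma_1}$.

Let $S\in\Gamma_1$ be non-empty, and let $\psi\in F_S$. Since $S\cup\{k\}\in\Gamma$, the sentences supplied by (X) have pushes on $A$ that guard $\cB$. They agree with $\psi$ on $A^1$ and are balanced on $B$. By Lemma A, $\psi$ has a push on $A^1$ that guards $\cB\cup\{B\}$. The induction hypothesis now gives a $(k-1)$-steering plan $\Pi_1$ for $C$ that guards $\cB\cup\{B\}$.

Given $\lambda\in\R^{B\cup C}$, put $D=\max_C\lambda-\max_B\lambda$, and write $\langle v\rangle=\min\{1,\max\{0,v\}\}$. Run the following in succession:
\begin{enumerate}
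\item $\Pi_0$, under the restriction of $\lambda$ to $B$;
\item $\Pi_1$, under the restriction of $\lambda$ to $C$;
\item the push for $p_k$ on $A$, under $\langle D\rangle$;
\item the push for $\neg p_k$ on $A$, under $\langle -D\rangle$.
\end{enumerate}
All four stages guard $\cB$. The last two also guard $B$ and $C$, because $p_k$ is constant on each of these sets. Consider an execution with last score $s'$, and let $r\in\best(B\cup C,s')$.

Suppose that $r\in B$. Stages 2--4 guard $B$, so $r$ was among the best worlds of $B$ after stage 1. Hence, $\lambda(r)\geqslant\max_B\lambda-(k-1)$. If $D\geqslant1$, then stage 3 would place all of $C$ strictly above $r$, and stage 4 would change nothing. Therefore, $D<1$, and $\lambda(r)\geqslant\max_{B\cup C}\lambda-k$.

Suppose that $r\in C$. Stages 3 and 4 guard $C$, so $\lambda(r)\geqslant\max_C\lambda-(k-1)$. If $D\leqslant-1$, then stage 4 would place all of $B$ strictly above $r$. Therefore, $D>-1$, and the same conclusion follows.
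\end{proof}

Apply Lemma B with $k=n$, $\Gamma=\Delta$ and $\cB=\varnothing$. We obtain an $n$-steering plan for $W=\M_\Delta$, with list $\varphi_1,\ldots,\varphi_L$, feedback set $Z$, intensities $u_j$ and feedback map $G$.

\stage{Fixed Point} Now fix a gradual DP learner for $\Phi$ with $d$ parameters, and one of its states $\theta_0$. The next lemma says that the learner can be brought to complete indifference on $W$, and that no small continuous change of its scores can prevent this.

\begin{lemmaC}
There are a compact set $\Omega$ of states reachable from $\theta_0$, and an $\eta>0$, with the following property. If $\theta\mapsto h_\theta$ is a continuous map from $\Omega$ to $\R^W$ with $|h_\theta(r)-s_\theta(r)|\leqslant\eta$ for all $\theta\in\Omega$ and $r\in W$, then $h_\theta$ is constant on $W$ for some $\theta\in\Omega$.
\end{lemmaC}

\begin{proof}
Put $\Omega_0=\{\theta_0\}$, and suppose that a compact set $\Omega_{j-1}$ has been defined. The sets
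\[
\{\theta\in\Theta:\text{the score of }\theta\ast_t\varphi_j\text{ fits }\varphi_j\}
\]
are open in $\Theta$. They increase with $t$ by (SP), and cover $\Theta$ by (G2). Hence, one of them, say for $t=T_j$, contains $\Omega_{j-1}$. Let $\Omega_j$ be the compact set $\{\theta\ast_t\varphi_j:\theta\in\Omega_{j-1},\ 0\leqslant t\leqslant T_j\}$, and put $\Omega=\Omega_L$.

Let $\Lambda_0=[0,n+1]^W$. For $(\lambda,z)\in\Lambda_0\times Z$, define successively
\[
\theta_j=\theta_{j-1}\ast_{u_j(\lambda,z)T_j}\varphi_j,\qquad j=1,\ldots,L,
\]
and let $s_j$ be the score of $\theta_j$. All of these depend continuously on $(\lambda,z)$. By (SP) and the choice of $T_j$, each $(s_{j-1},s_j)$ is a $(\varphi_j,u_j(\lambda,z))$-step on $\M$. So we have an execution whenever $G(z,s_0,\ldots,s_L)=z$.

For $r\in W$, let $E_r$ be the compact set of pairs $(\lambda,z)$ that satisfy this equation and have $\lambda(r)=0$ and $\max_W\lambda=n+1$. The plan is $n$-steering, so $r\notin\best(W,s_L)$ throughout $E_r$. By compactness, there is an $\eta>0$ such that, for all $r\in W$,
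\begin{equation} \label{eq_margin}
\max_Ws_L-s_L(r)\geqslant3\eta\qquad\text{on }E_r.
\end{equation}

Let $h$ be as in the statement, and suppose that $h_\theta$ is never constant. Then
\[
\lambda_\theta(r)=(n+1)\,\frac{\max_Wh_\theta-h_\theta(r)}{\max_Wh_\theta-\min_Wh_\theta}
\]
defines a continuous map $\theta\mapsto\lambda_\theta$ from $\Omega$ to $\Lambda_0$. This control asks for the reverse of the ranking given by $h_\theta$. By Brouwer's theorem, the self-map
\[
(\lambda,z)\longmapsto\big(\lambda_{\theta_L},\ G(z,s_0,\ldots,s_L)\big)
\]
of $\Lambda_0\times Z$ has a fixed point. At this point, let $r$ maximize $h_{\theta_L}$. Then $\lambda(r)=0$ and $\max_W\lambda=n+1$, so the fixed point lies in $E_r$. But $h_{\theta_L}$ is within $\eta$ of $s_L$ on $W$, which gives $\max_Ws_L-s_L(r)\leqslant2\eta$. This contradicts \eqref{eq_margin}.
\end{proof}

\stage{Counting Parameters} Suppose that $d+1<|W|$. By the Weierstrass approximation theorem, there is a polynomial map $P:\R^d\to\R^W$ that is within $\eta/2$ of the scores on $\Omega$, in every coordinate. Let $\mathbf{1}$ be the all-ones vector. The map $(\theta,c)\mapsto P(\theta)-c\mathbf{1}$ is a polynomial map from $\R^{d+1}$ to a space of higher dimension, so its image has measure zero. Choose $v$ outside this image with $\|v\|_\infty\leqslant\eta/2$. Then $h_\theta=P(\theta)-v$ is within $\eta$ of the scores and is never constant on $W$, contrary to Lemma C. Hence, $d\geqslant|\Delta|-1$.

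Next, any total preorder on $W$ is induced by some $v\in\R^W$ with $\|v\|_\infty\leqslant\eta$. Apply Lemma C to $h_\theta(r)=s_\theta(r)-v(r)$. It yields a reachable state whose score on $W$ is $v$ plus a constant, and which therefore induces that preorder.

Finally, under the additional hypothesis, every sentence of $\Phi$ is a real linear combination of the monomials $\prod_{i\in S}x_i$ with $S\in\Delta$. Thus, $\rho(\Phi)\leqslant|\Delta|-1$, and Proposition~\ref{prop_upper} gives $\gd(\Phi)=|\Delta|-1$.
\end{proof}

Taking $\Delta$ to consist of all subsets, or of all subsets of size at most $k$, we obtain the following.

\begin{corollary} \label{cor_parity}
Suppose that $\Phi$ contains all parities, or all congruences to some modulus $m\geqslant2$, or all conjunctions of atoms and their negations. Then $\gd(\Phi)=2^n-1$, and every gradual DP learner for $\Phi$ can reach every total preorder on $\M$ from every state. For the set of all sentences with at most $k$ atoms, and already for the parities among them, the gradual dimension is $\sum_{i=1}^k\binom{n}{i}$.
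\end{corollary}

For parities, lexicographic revision from the flat preorder visits only $2^{O(n^2)}$ preorders, by Proposition~\ref{prop_abrupt}. A gradual DP learner must be able to express at least $(2^n)!$ of them. So the gap remains exponential when both sides are measured in bits.

\begin{example}[The MNIST Architecture]
The ANN used for handwritten digits in \cite{aravanis25b} has $100$ inputs, $10$ hidden neurons and one output, hence $1021$ weights and biases. The parities of at most two pixels already have gradual dimension $100+\binom{100}{2}=5050$. No choice of initialization, loss, continuous training rule or continuous score makes this network a gradual DP learner for them.
\end{example}

\begin{remark}
Each part of Definition~\ref{def_learner} matters. Without continuity, Proposition~\ref{prop_abrupt} applies. Without (G2), a learner may do nothing. If strict preferences were allowed to collapse into ties, two parameters would suffice for every $\Phi$. Give each $\psi\in\Phi$ its own ray from the origin of the plane, with score $a\psi$ at distance $a$. To train on $\varphi$, move at unit speed to the origin and then out along the ray of $\varphi$. This learner forgets everything at each revision, which is the defect of full-meet revision that motivated \cite{aravanis25b}.
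\end{remark}

\begin{remark}[Discontinuous Gradients] \label{rem_relu}
The training of ReLU networks is commonly modelled by a differential inclusion $\dot\theta\in V_\varphi(\theta)$ on $\R^d$, whose solutions need not be unique. Suppose that the score is continuous, and that each $V_\varphi$ is bounded and upper semicontinuous, with non-empty compact convex values. Suppose also that all solutions starting at states reachable from $\theta_0$ satisfy (G1) and (G2). Then the lower bound of Theorem~\ref{thm_main} still holds.

Only Lemma C needs attention. We use three standard facts \cite[Chapters 1 and 2]{aubin84}. The solutions issuing from a compact set form a compact set under locally uniform convergence. For each $\varepsilon>0$, there is a locally Lipschitz field, with the same bound as $V_\varphi$, whose graph lies within $\varepsilon$ of the graph of $V_\varphi$. As $\varepsilon\to0$, uniform limits of trajectories of these fields solve the inclusion.

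The first fact yields the times $T_j$ and the compact sets $\Omega_j$. It also yields \eqref{eq_margin}, with $E_r$ now a compact set of tuples $(\lambda,z,\theta_1,\ldots,\theta_L)$. Extend $\theta\mapsto\lambda_\theta$ to a continuous map from $\R^d$ to $\Lambda_0$ by Tietze's theorem, and apply Brouwer's theorem to the flows of the approximating fields. By the Arzel\`{a}--Ascoli theorem and the third fact, a subsequence of these fixed points and their trajectories converges to an execution of the original learner with $\lambda=\lambda_{\theta_L}$. This contradicts \eqref{eq_margin} as before.
\end{remark}

\section{A Dichotomy for Propositional Fragments}
\label{sec_dichotomy}

We now let the number of atoms grow. A {\em fragment} is a set $\cF$ of sentences over $p_1,p_2,\ldots$ that is closed under logical equivalence, under negation, and under substitution of atoms or truth constants for atoms. For a concept class, this means that one may exchange the two labels, and may rename, identify or fix inputs. We write $\cF_n$ for the members of $\cF$ over $p_1,\ldots,p_n$.

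\begin{theorem} \label{thm_dichotomy}
Let $\cF$ be a fragment.
\begin{itemize}
\item[(i)] If every sentence of $\cF$ depends on at most $k$ atoms, then $\gd(\cF_n)\leqslant\sum_{i=1}^k\binom{n}{i}$ for all $n$.
\item[(ii)] If no such $k$ exists, then there is an integer $e\geqslant1$, depending only on $\cF$, such that $\gd(\cF_n)\geqslant2^{\lfloor n^{1/e}\rfloor}-1$ for all $n$.
\end{itemize}
In particular, $\cF$ has gradual DP learners with polynomially many parameters iff its sentences depend on boundedly many atoms.
\end{theorem}

\begin{proof}
In case (i), all sentences are multilinear polynomials of degree at most $k$, and Proposition~\ref{prop_upper} applies. We turn to case (ii). The {\em dual} of $\cF$ is obtained by negating every atom in every sentence. It is a fragment with the same gradual dimensions, since we have only renamed the worlds.

\stage{Symmetric Sentences} By Simon's theorem, for every $\sigma$, some sentence of $\cF$ has $2\sigma$ sensitive atoms at some world. At least $\sigma$ of them have the same truth value there. Passing to the dual if necessary, we may assume that this value is $0$ for infinitely many $\sigma$. Fix all other atoms to their values in that world. We obtain members of $\cF$ on arbitrarily many atoms, all of which are sensitive at the all-zero world.

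Colour each set of these atoms by the value of the sentence when exactly those atoms are true. Apply Ramsey's theorem, and fix the atoms outside the resulting set to $0$. For every $L\geqslant1$, this gives a binary word $c(0),\ldots,c(L)$ such that $c(0)\neq c(1)$ and $c(x_1+\cdots+x_L)$ belongs to $\cF$. A prefix of such a word, of length at least two, is again such a word. By K\"{o}nig's lemma, there is one infinite sequence $c$ that works for all $L$. By identifying and fixing atoms, we get
\begin{equation} \label{eq_symmetric}
c\Big(b+\sum_ia_ix_i\Big)\in\cF\qquad\text{for all non-negative integers }b\text{ and }a_i.
\end{equation}
There are two cases.

\stage{Disjunctions} Assume that, for every $L\geqslant1$, there are $b,b'$ with $c(b)\neq c(b')$ and $c(b+j)=c(b'+j)$ for $j=1,\ldots,L$. Given $k$, take $L$ from Folkman's theorem, and colour $j\in\{1,\ldots,L\}$ by $c(b+j)$. We obtain $a_1,\ldots,a_k$ whose non-empty subset sums all have one colour $\gamma$. One of $c(b)$ and $c(b')$ differs from $\gamma$, say $c(b)$. Then $c(b+\sum_ia_ix_i)$ equals $\gamma$ except at the all-zero world, so it is $p_1\vee\cdots\vee p_k$ or its negation.

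Hence, $\cF$ contains all disjunctions of atoms and their negations. Its dual contains all conjunctions of atoms and their negations, and Corollary~\ref{cor_parity} proves (ii) with $e=1$.

\stage{Congruences} Assume instead that, for some $L\geqslant1$, the values $c(b+1),\ldots,c(b+L)$ always determine $c(b)$. A standard argument shows that $c$ is periodic. Put $w_b=(c(b),\ldots,c(b+L-1))$. There is a self-map $H$ of $\{0,1\}^L$ with $H(w_{b+1})=w_b$ for all $b$. As its domain is finite, $H^{2N}=H^N$ for some $N\geqslant1$. Therefore,
\[
w_b=H^{2N}(w_{b+2N})=H^N(w_{b+2N})=w_{b+N}\qquad\text{for all }b.
\]

Let $m$ be the least period of $c$. Since $c(0)\neq c(1)$, it has a prime factor $q$. As $m/q$ is not a period, there is a $b_0$ with $c(b_0)\neq c(b_0+m/q)$. Thus, $g(j)=c(b_0+jm/q)$ is a non-constant function of $j$ modulo $q$. By \eqref{eq_symmetric}, $\cF$ contains $g(\ell(x))$ for every affine form $\ell$ modulo $q$. Choose a residue $\beta$ with $g(\beta)=0$ and $g(\beta+1)=1$.

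Put $e=q-1$ and $k=\lfloor n^{1/e}\rfloor$. There are at most $k^e\leqslant n$ non-empty sets $T\subseteq\{1,\ldots,k\}$ with $|T|\leqslant e$, so we can reserve a different atom for each. Define $\iota:\{0,1\}^k\to\M$ by giving the atom of $T$ the value $\prod_{i\in T}y_i$ in the world $\iota(y)$, and giving all other atoms the value $0$.

Let $\chi(y)$ be a congruence modulo $q$ on $k$ atoms. As in Proposition~\ref{prop_abrupt}, its truth value is, modulo $q$, a multilinear polynomial in $y$ of degree at most $e$. So there is an affine form $\ell$ with $\ell(\iota(y))\equiv\beta+\chi(y)\pmod q$. The sentence $\varphi_\chi=g(\ell(x))$ belongs to $\cF_n$ and satisfies $\varphi_\chi(\iota(y))=\chi(y)$ for all $y$.

Now take any gradual DP learner for $\cF_n$. Give $y$ the score $s_\theta(\iota(y))$, and let training on $\chi$ mean training on $\varphi_\chi$. Conditions (G1) and (G2) are inherited, since they concern comparisons between pairs of worlds. We have obtained a gradual DP learner, with the same parameters, for all congruences modulo $q$ on $k$ atoms. By Corollary~\ref{cor_parity}, it has at least $2^k-1$ parameters.
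\end{proof}

\section{Conclusion}

Aravanis \cite{aravanis25b} proposed that training is a gradual form of DP belief change. We have examined this proposal with the training concept as the epistemic input, for learners that are continuous and eventually fit their labels. Among propositional fragments, polynomially many parameters suffice exactly when each concept depends on boundedly many inputs, and in that case gradient flow with suitable fixed features does the job. Parities show that gradualness can be the sole obstacle. Lexicographic revision handles them with quadratic memory, whereas a gradual DP learner needs as many parameters as a table of relative scores for all worlds.

The lower bounds require exact preservation of strict preferences. They do not cover approximate compliance, or discrete updates that are inspected only after each full step. Whether a similar bound holds for discrete improvement operators, with no continuity assumption, remains open. So does the question whether one can always take $e=1$ in Theorem~\ref{thm_dichotomy}.

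\end{document}
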